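# A Secant Method for Long, Well Conditioned Boundary Value Problems, With Storage of Optimal Order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper gives a derivative free algorithm for the two point boundary value problem

$$x_{k+1}=\phi_k(x_k)\quad(0\le k<N),\qquad g_0(x_0)=0,\qquad g_f(x_N)=0. \tag{1}$$

Here $x_k\in\mathbb R^n$, $g_0$ has $n-p$ components, $g_f$ has $p$ components, and $0<p<n$. Typically $\phi_k$ integrates a differential equation over one of $N$ subintervals, so we call $N$ evaluations of these maps a *shot*. We assume that the maps have bounded, Lipschitz continuous Jacobians, that the linearized problem is well conditioned on a level set containing a bounded initial guess, and that the bounds are known. The algorithm then prints a solution $x_0,\dots,x_N$ to $D$ binary places, using at most

$$\frac{\ln D}{\ln\rho}+O(\ln\ln D)\ \text{ shots}\qquad\text{and}\qquad O(D+\log N)\ \text{ bits of storage}. \tag{2}$$

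The order is $\rho=\max\{\tau_n,\sigma_p\}$, where $\tau_n$ is the positive root of $t^{n+1}=t^n+1$ and $\sigma_p=\max_{q\in\mathbb N}q^{1/(p+q)}$. The constants depend on $n$ and on the assumed bounds, but not on $N$ or $D$. Rounding errors and inexact evaluations are included in the analysis. Thus, apart from a counter and the routine which evaluates the maps, the algorithm needs only as much memory as a bounded number of the points it prints.

The problem comes from Polak [16]. His secant method, applied to the single shooting equations, has order $\tau_n$ for two shots, but it inherits their ill conditioning, which can grow exponentially with $N$. He left open whether Abramov's transfer of boundary conditions [1] could remedy this at an acceptable cost in efficiency and storage. We ask a sharper question, which does not seem to have been raised: *how much storage does it take to keep the secant rate, uniformly in the length of the interval?* By (2) and Theorem (18), the answer is, up to a constant factor, no more than it takes to solve the problem at all. Theorem (18) also shows that the concern was justified for iterations of the usual form. If $N\ge D^2$, any deterministic method which works in $O(\log D)$ successive sweeps across the interval needs $\Omega(D^2/\log D)$ bits.

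Three earlier approaches come closest to ours. Multiple shooting [2] with secant updates of the individual blocks, as in [3] and [8], removes the ill conditioning but stores $N$ matrices. Checkpointing [17] saves storage in the Newton step, at the price of a work factor which grows with $N$. Overlapping or moving windows [12], [13] confine the computation to $O(D)$ subintervals at a time, but they hold a value for each of these, which takes on the order of $D^2$ bits.

We draw on four known ideas:

- the orthogonal transfer of Abramov [1] and Godunov [6], used for nonlinear shooting by Hermann and Kaiser [9];
- the decay of boundary effects in well conditioned problems [10], [13];
- the sequential secant method [18], [14], [7], together with the reuse of difference matrices analyzed by Brent [5];
- the practice of lengthening the shooting intervals as the approximation improves [15].

The new element is the way these are combined. An approximation with $a$ correct digits tolerates shooting over a length proportional to $a$, and $a'$ correct digits require a window of length proportional to $a'$. The number of shooting nodes in a window therefore depends only on the ratio $a'/a$. We send a cascade of such windows across the interval together, the short, inaccurate ones ahead of the long, accurate ones.

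## 2. The Cascade Method.

We write $|\cdot|$ for the Euclidean norm and its matrix norm, and $\|x\|=\max_k|x_k|$ for block vectors, with the induced operator norm. Let

$$F(x)=\bigl(g_0(x_0),\ x_1-\phi_0(x_0),\ \dots,\ x_N-\phi_{N-1}(x_{N-1}),\ g_f(x_N)\bigr). \tag{3}$$

**4. Assumptions:** We are given numbers $L\ge2$, $\kappa\ge1$, $r>0$ and a guess $x^0$ such that

(i) the Jacobians of $g_0$, $g_f$ and all the $\phi_k$ are bounded by $L$ and $L$-Lipschitz on $\mathbb R^n$;

(ii) $\|x^0\|\le L$ and $\|F(x^0)\|\le r/2$;

(iii) $\|F'(x)^{-1}\|\le\kappa$ whenever $\|F(x)\|\le r$ and $\|x-x^0\|\le5\kappa r$.

The number $r$ need not be small. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $n,L,\kappa,r$.

An *evaluation* takes a dyadic point and an integer $b$, and returns the value of one map with error at most $2^{-b}$. The guess is read once, from left to right, and printed values cannot be read back. *Storage* means all bits used outside the evaluation routine.

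We first describe the transfer of boundary conditions. A *chain operator* is a linear map

$$T\xi=(B_0\xi_0,\ \xi_1-A_0\xi_0,\ \dots,\ \xi_N-A_{N-1}\xi_{N-1},\ B_f\xi_N). \tag{5}$$

It has *bound* $K$, an integer $\ge2$, if $|A_k|,|B_0|,|B_f|,\|T^{-1}\|\le K$. Any chain operator within $1/(2K)$ of it then has bound $2K$. A *frame* for $T$ is a sequence of orthogonal matrices $[Y_k,Z_k]$, where $Y_k$ has $p$ columns, such that

$$B_0Y_0=0,\qquad Z_{k+1}^TA_kY_k=0. \tag{6}$$

Put $\xi_k=Y_k\eta_k+Z_k\zeta_k$ and $R_k=Y_{k+1}^TA_kY_k$. The equation $T\xi=(f_0,\dots,f_{N+1})$ splits into a forward and a backward recursion:

$$B_0Z_0\zeta_0=f_0,\qquad \zeta_{k+1}=Z_{k+1}^T(A_kZ_k\zeta_k+f_{k+1}), \tag{7}$$

$$B_fY_N\eta_N=f_{N+1}-B_fZ_N\zeta_N,\qquad R_k\eta_k=\eta_{k+1}-Y_{k+1}^T(A_kZ_k\zeta_k+f_{k+1}). \tag{8}$$

This system is block triangular, so $B_0Z_0$, $B_fY_N$ and the $R_k$ are invertible whenever $T$ is.

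To *transfer with tolerance* $\delta\le1/(2K)$ means to compute the matrices $[Y_k,Z_k]$ from left to right, by approximate QR factorization, so that the left sides of (6) have norm at most $\delta$. We use products of reflections in dyadic vectors. These are exactly orthogonal and take $O(\log(K/\delta))$ bits each. They form an exact frame for the *adjusted* operator, which has the blocks $B_0Z_0Z_0^T$, $A_k-Z_{k+1}Z_{k+1}^TA_kY_kY_k^T$ and $B_f$, and which lies within $\delta$ of $T$.

When (7) and (8) are run for the adjusted operator, rounding each $\zeta_k$ and $\eta_k$ to within $\delta$ amounts to changing $f$ by $O(K\delta)$. Hence $T^{-1}f$ is obtained with error at most $K^{O(1)}(1+\|f\|)\delta$, whatever the value of $N$.

A *window* is an index interval $[s,t]$ with $0\le s<t\le N$. Its left end is *artificial* if $s>0$, and its right end is artificial if $t<N$. Given a frame and vectors $\bar x_s,\bar x_t$, the window system $F_{st}(x_s,\dots,x_t)=0$ consists of the equations $x_{k+1}-\phi_k(x_k)=0$, $s\le k<t$, and one condition at each end. At a true end we keep $g_0$ or $g_f$. At an artificial end we impose, respectively,

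$$Z_s^T(x_s-\bar x_s)=0\qquad\text{or}\qquad Y_t^T(x_t-\bar x_t)=0. \tag{9}$$

The operator $T_{st}$ is obtained from $T$ in the same way, with $Z_s^T\xi_s$ and $Y_t^T\xi_t$ at the artificial ends.

**10. Algorithm.**

Data: an integer $D\ge3$; the guess $x^0$; the constants $\beta,\delta,w,I$ of Proposition (12); a constant $c_0\ge1$ valid in Lemmas (14) and (15).

Step 0: Set $\Lambda=\lceil2L+2\kappa+5\kappa r\rceil$ and $\gamma=14c_0\log_2\Lambda$. Let $a_0$ and $a_*$ be the least powers of two with $a_0\ge\gamma$ and $a_*\ge2\max\{D,a_0\}$. Set $m_0=\log_2(a_*/a_0)$ and $m_{j+1}=\lfloor3m_j/4\rfloor$, and let $J$ be the first index with $m_J=0$. Set
$$a_j=2^{-m_j}a_*,\qquad\theta_j=a_{j+1}/a_j,\qquad d_j=8\Lambda a_{j+1},$$
and let $\ell_j$ be the largest power of two not exceeding $a_j/\gamma$.

Step 1: Let $x$ be $x^0$ rounded to within $\delta$. Repeat (a) and (b) $I$ times.

(a) Form the chain operator of difference quotients of $F$ at $x$, using the increment $\delta$ and evaluations accurate to $\delta^2$. Transfer with tolerance $\delta$, and let $T$ be the adjusted operator.

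(b) For each $k$, solve $T\xi=F(x)$ on the window $[k-w,k+w]\cap[0,N]$, with zero data at the artificial ends. The $k$th block of the next iterate is $x_k-\beta\xi_k$, rounded to within $\delta$.

Step 2: Perform (a) at the last iterate $\bar x$, and call the adjusted operator $\bar T$. Pass on each $\bar x_k$ together with $[Y_k,Z_k]$.

Step 3 (stage $j$, for $j=0,\dots,J-1$): Take as *nodes* the multiples of $\ell_j$ in $[0,N]$ and the index $N$. Discard the data received at other indices. Cut $[0,N]$ into *cores* at the multiples of $\theta_jd_j$. Extend each core by $d_j$ on both sides, within $[0,N]$, to obtain a window $[s,t]$. For each window:

(a) Form $F_{st}$, using the received values and the frame of Step 2 in (9).

(b) Starting from the received values, solve $F_{st}=0$ to within $2^{-a_{j+1}-1}$ by shooting from node to node. Use the iteration of Lemma (14) if $\tau_n\ge\sigma_p$, and that of Lemma (15) otherwise.

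(c) Pass on the new values at the nodes of the core, together with their frame matrices from Step 2.

Step 4: From each node of stage $J-1$, apply the maps $\phi_k$ with accuracy $2^{-a_*}$ up to the next node. Print the node values and the intermediate values.

The repetitions in Step 1, Step 2, the stages, and Step 4 each read and produce their data from left to right. They are executed *concurrently*. Each of them advances only when its successor asks for another value, and it keeps only the data of its current window. No complete iterate is ever stored.

Steps 1 and 2 bring the guess near a solution at a fixed, low precision. The stages then raise the number of correct digits from $a_0$ to $a_*$. The analysis begins with the linear window problems.

**11. Lemma:** Let $T$ have bound $K$, and let a frame for $T$ be given.

(a) $\|T_{st}^{-1}\|\le K^4$ for every window.

(b) Suppose that all blocks of $T_{st}\xi$ vanish, except possibly those at artificial ends. If $m\ge 0$ is an integer and $k\in[s,t]$ is at distance at least $2Km$ from the artificial ends, then $|\xi_k|\le2^{-m}\|\xi\|$.

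Proof: (a) Take data of norm at most 1, with end blocks $e$ and $e'$. We build a right side $f$ for $T$. Copy the inner blocks and the blocks at true ends, put $f_s=Z_se$ if $s>0$, and set all other blocks to zero. Then $\xi=T^{-1}f$ has norm at most $K$, and (7) gives $Z_s^T\xi_s=e$ if $s>0$. So $\xi$ satisfies all the window equations, except possibly the last when $t<N$.

In that case, since the $R_k$ are invertible, there is a sequence $\xi'_k\in\operatorname{ran}Y_k$, $0\le k\le t$, with $\xi'_{k+1}=A_k\xi'_k$ and $\xi'_t=Y_t(e'-Y_t^T\xi_t)$. Extend it by zero beyond $t$. The only nonzero block of $T\xi'$ is $-A_t\xi'_t$, so $\|\xi'\|\le K^2(1+K)$. Thus $\xi+\xi'$ solves the window equations and has norm at most $K+K^2+K^3\le K^4$. Since $T_{st}$ is square, (a) follows.

(b) Let $k$ be at distance at least $2K$ from the artificial ends. Put $\chi_i=\max\{0,1-|i-k|/(2K)\}$, and extend $\chi_i\xi_i$ by zero outside the window. The nonzero blocks of $T(\chi\xi)$ have the form $(\chi_{i+1}-\chi_i)\xi_{i+1}$. Hence
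$$|\xi_k|\le K\|T(\chi\xi)\|\le\tfrac12\max_{|i-k|\le2K}|\xi_i|.$$
Apply this inequality $m$ times. ∎

**12. Proposition:** Suppose that Assumptions (4) hold. Then $\beta,\delta,w,I$ can be chosen, independently of $N$ and $D$, so that $\bar T$ has bound $\Lambda$ and $F$ has a zero $\hat x$ with
$$\|\bar x-\hat x\|\le2^{-a_0},\qquad\|\bar T-F'(\hat x)\|\le2^{-a_0},\qquad\|\hat x\|\le\Lambda-1.$$
Steps 1 and 2 use $O(1)$ shots and, apart from position counters, $O(1)$ bits.

Proof: Fix a small constant $\varepsilon\in(0,r]$ and a positive dyadic $\beta\le\min\{1,1/(2L\kappa^2r)\}$.

Let $x$ lie in the region of (4(iii)). Then $\|T-F'(x)\|=O(\delta)$, so $T$ has bound $\Lambda$ for small dyadic $\delta$. The solution of the full linear system, with the computed value of $F(x)$ on the right, is within $O(\delta)$ of $F'(x)^{-1}F(x)$. By Lemma (11(a)) it differs from a window solution by $O(1)$. By Lemma (11(b)) the difference at $k$ is $O(2^{-w/(2\Lambda)})$. We may therefore choose $\delta$ and $w$ so that the next iterate is within $\beta\varepsilon/(8L)$ of $x-\beta F'(x)^{-1}F(x)$. We also take $\delta\le r/(4L)$, so that the rounded guess has residual at most $r$.

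Put $r_i=(1-\beta/2)^ir$. Suppose that the $i$th iterate lies in the region, that its residual is at most $r_i$, and that $r_i\ge\varepsilon$. Since $F$ is $2L$-Lipschitz and $F'$ is $L$-Lipschitz, the next residual is at most
$$(1-\beta)r_i+\tfrac12L\beta^2\kappa^2r_i^2+\tfrac14\beta\varepsilon\le r_{i+1}.$$
The step has length at most $2\beta\kappa r_i$, and these lengths sum to at most $4\kappa r$. Hence the iterates stay in the region.

Let $I$ be the first index with $r_I<\varepsilon$. If $2L\kappa^2\varepsilon\le1$, the Newton-Kantorovich theorem [14] gives a zero $\hat x$ within $2\kappa\varepsilon$ of $\bar x$. The stated inequalities follow when $\varepsilon$ and $\delta$ are small enough.

Each of the $I+1$ passes uses $n+1$ shots and holds $O(w)$ numbers of bounded length. ∎

**13. Proposition:** Suppose that Assumptions (4) hold, that $a\ge a_0$, and that the vectors used in (9) are within $2^{-a}$ of $\hat x_s$ and $\hat x_t$. Then $F_{st}$ has a zero $x^*$ such that, on the window,
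$$\|x^*-\hat x\|\le2\Lambda^42^{-a},\qquad\|F_{st}'(x^*)^{-1}\|\le2\Lambda^4.$$
Moreover, $|x_k^*-\hat x_k|\le2^{-m}$ whenever $k$ is at distance at least $4\Lambda m$ from the artificial ends.

Proof: We have $2^{-a}\le2^{-a_0}\le\Lambda^{-14}$ and $\|F_{st}(\hat x)\|\le2^{-a}$. On the ball of radius $2\Lambda^42^{-a}$ about $\hat x$,
$$\|F_{st}'(x)-\bar T_{st}\|\le2^{-a_0}+\Lambda^52^{-a}\le2\Lambda^{-9}.$$
By Lemma (11(a)), the map $x\mapsto x-\bar T_{st}^{-1}F_{st}(x)$ sends this ball into itself and has Lipschitz constant at most $1/2$. This gives $x^*$ and the bound on the inverse.

Except at the artificial ends, $x^*-\hat x$ satisfies homogeneous linear equations whose matrices are the Jacobians averaged along the segment from $\hat x$ to $x^*$. Complete these by the blocks of $\bar T$ outside the window. The result is a chain operator within $2\Lambda^{-9}$ of $\bar T$, so it has bound $2\Lambda$. Lemma (11(b)), whose proof does not involve the frame, now gives the last assertion. ∎

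We turn to the inner iterations. Let $G(y)=0$ be a system of the form (3), with $\nu$ maps $\Phi_k$ and boundary maps $\psi_0,\psi_f$. We call it *$K$-regular* at a zero $y^*$ if the Jacobians of all its maps are bounded by $K$ and $K$-Lipschitz, $\|y^*\|\le K$, and $G'(y^*)$ has bound $K$. In the next two lemmas the constants depend only on $n$.

**14. Lemma:** There is a constant $c_0$ with the following property. Let $G$ be $K$-regular at $y^*$, let $a'\ge a\ge c_0\log_2K$ be integers, and let $y$ be given, with $O(a)$ bits per block, such that $\|y-y^*\|\le2^{-a}$. Then $y^*$ can be found to within $2^{-a'}$ with $O(\nu a')$ bits and at most $\ln(a'/a)/\ln\tau_n+O(1)$ evaluations of each $\Phi_k$, each to $O(a')$ places.

Proof: We apply the sequential secant method to each block. The points are displaced along the coordinate directions in cyclic order, as in [16], but only the displaced point is evaluated.

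Let $Q$ be the least power of two with $Q\ge2^{10}n^2K^2$. Define
$$b_i=\lfloor a/2\rfloor+i\lceil\log_2(8n)\rceil\quad(0\le i\le n),\qquad b_{i+1}=b_i+b_{i-n}\quad(i\ge n),$$
and $h_i=2^{-b_i}/Q$. Then $h_{i+1}=Qh_ih_{i-n}$ for $i\ge n$. For large $c_0$ we also have $h_{i+1}\le h_i/(8n)$ for all $i$, and $2^{-a}\le h_n/(8n)$.

Put $y^0=\dots=y^n=y$. At step $i$, evaluate the maps attached to node $k$, with accuracy $h_i^2$, at
$$z_k^i=y_k^i+h_ie_{1+(i\bmod n)},$$
where $e_1,\dots,e_n$ are the unit vectors. For $i\ge n$, replace every map by the affine interpolant of its last $n+1$ computed values. Let $y^{i+1}$ be the zero of this affine system, computed by transfer to within $h_{i+1}/(16n)$.

We claim that $\|y^i-y^*\|\le h_i/(8n)$. This holds for $i\le n$. Assume it up to some $i\ge n$, so that $|z_k^l-y_k^*|\le2h_l$ for $l\le i$. For $i-n\le l<i$, the vectors $(z_k^l-z_k^i)/h_l$ are within $3/(8n)$ of distinct unit vectors. The matrix with these columns therefore has an inverse of norm at most 2, and the interpolants exist.

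Let $E$ be the difference between an interpolant and the first order Taylor polynomial of its map at $y_k^*$. Then $E$ is affine and $|E(z_k^l)|\le3Kh_l^2$ for $i-n\le l\le i$. It follows that
$$|E'|\le12\sqrt n\,Kh_{i-n},\qquad|E(y_k^*)|\le3Kh_i^2+2h_i|E'|\le27\sqrt n\,Kh_ih_{i-n}.$$
Thus the operator of the affine system has bound $2K$, and the distance from its zero to $y^*$ is at most $54\sqrt n\,K^2h_ih_{i-n}\le h_{i+1}/(16n)$. This proves the claim.

Stop at the first $i$ with $b_i\ge a'$. Since $b_i\ge b_0\tau_n^{i-n}$, the number of evaluations is as stated. All the $b_i$ used are $O(a')$, so each node holds a bounded number of numbers of $O(a')$ bits. ∎

**15. Lemma:** Lemma (14) also holds with $\sigma_p$ in place of $\tau_n$.

Proof: Let $q\ge2$ attain the maximum which defines $\sigma_p$. Write $X\lesssim X'$ if $X\le K^cX'$ for some $c$ depending only on $n$. Suppose that $\|y-y^*\|\le h$, where $h$ is a power of two and $1/h$ exceeds a sufficiently high power of $K$. One cycle consists of a transfer followed by $q-1$ corrections.

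*Transfer.* Form difference approximations $B_0,B_f$ to the Jacobians of $\psi_0,\psi_f$ at $y$, with increment $h$. Choose $[Y_0,Z_0]$ with $|B_0Y_0|\le h$, and replace $B_0$ by $B_0Z_0Z_0^T$. Given $Y_k$, let $\Delta_k$ have the $p$ columns
$$h^{-1}\bigl(\Phi_k(y_k+hY_ke_l)-\Phi_k(y_k)\bigr),\qquad l=1,\dots,p.$$
All arguments and values here are computed to within $h^2$. Choose $[Y_{k+1},Z_{k+1}]$ with $|Z_{k+1}^T\Delta_k|\le h$, and set $R_k=Y_{k+1}^T\Delta_k$. This takes $p+1$ evaluations of each $\Phi_k$.

The new frame is exact for the chain operator $T$ with the blocks $B_0$, $B_f$ and
$$A_k=Y_{k+1}R_kY_k^T+\Phi_k'(y_k^*)Z_kZ_k^T.$$
Since $\|T-G'(y^*)\|\lesssim h$, the operator $T$ has bound $2K$. The second term of $A_k$ is unknown, but it is used only in the analysis.

*Correction.* Suppose that $\|v-y^*\|\le\varepsilon\le h$. With evaluations and roundings accurate to $h\varepsilon$, compute
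$$z_0=v_0-Z_0(B_0Z_0)^{-1}\psi_0(v_0),\qquad z_{k+1}=Y_{k+1}Y_{k+1}^Tv_{k+1}+Z_{k+1}Z_{k+1}^T\Phi_k(z_k).$$

We show by induction that $|z_k-y_k^*|\le3\varepsilon$. By construction $|Y_k^T(z_k-y_k^*)|\le2\varepsilon$. If the bound holds at all indices below $k$, then the vectors $\zeta_l=Z_l^T(z_l-y_l^*)$, $l\le k$, satisfy (7) with data $|f_l|\lesssim h\varepsilon$. Setting the remaining data to zero, we have $\zeta_k=Z_k^T(T^{-1}f)_k$. Hence $|\zeta_k|\lesssim h\varepsilon$, and so $|\zeta_k|\le\varepsilon$ because $h$ is small. This completes the induction.

It follows that $\|G(z)-T(z-y^*)\|\lesssim h\varepsilon$ and $|\psi_0(z_0)|\lesssim h\varepsilon$. From the computed values, form the vector $\tilde f$ with the blocks
$$\tilde f_0=0,\qquad\tilde f_{k+1}=Y_{k+1}Y_{k+1}^T\bigl(v_{k+1}-\Phi_k(z_k)\bigr),\qquad\tilde f_{\nu+1}=\psi_f(z_\nu).$$
Then $\|G(z)-\tilde f\|\lesssim h\varepsilon$. For this right side, (7) gives $\zeta=0$, and (8) involves only the known matrices $R_k$ and $B_fY_\nu$. We can therefore compute $z-T^{-1}\tilde f$. Its distance from $y^*$, including rounding, is at most $Qh\varepsilon$ for a power of two $Q=K^{O(1)}$. The correction takes one evaluation of each $\Phi_k$.

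Starting from $v=y$ and $\varepsilon=h$, the $q-1$ corrections give an error bound $h'$ with $Qh'=(Qh)^q$. The cycle takes $p+q$ evaluations of each $\Phi_k$. For large $c_0$, the initial value $h=2^{-a}$ is admissible and $Qh\le2^{-a/2}$. Hence $\lceil\ln(2a'/a)/\ln q\rceil$ cycles suffice, and all numbers have $O(a')$ bits. ∎

**16. Theorem:** Suppose that Assumptions (4) hold. Then Algorithm (10) prints, in order, vectors within $2^{-D}$ of $\hat x_0,\dots,\hat x_N$, where $\hat x$ solves (1). It uses at most $\ln D/\ln\rho+O(\ln\ln D)$ shots, $O(\ln D)$ evaluations of $g_0$ and $g_f$, and $O(D+\log N)$ bits. Every evaluation is to $O(D)$ places.

Proof: *Accuracy.* We show that the values received by stage $j$ are within $2^{-a_j}$ of $\hat x$. For $j=0$ this is Proposition (12).

Consider a window of stage $j$, and let $x^*$ be as in Proposition (13). Let $G$ be the system obtained from $F_{st}$ by composing the maps between consecutive nodes. A composition of at most $\ell$ of the maps has a Jacobian bounded by $L^\ell$, with Lipschitz constant at most $\sum_{i<\ell}L^{\ell+i}\le L^{2\ell}$. The inverse of $G'$ at $x^*$ is obtained by applying $F_{st}'(x^*)^{-1}$ to right sides which vanish between the nodes. Its norm is therefore at most $2\Lambda^4$. Hence $G$ is $K$-regular with $K=\Lambda^{5\ell_j}$.

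The starting values are within $(1+2\Lambda^4)2^{-a_j}\le2^{-a_j/2}$ of $x^*$, and $a_j/2\ge c_0\log_2K$ by the choice of $\ell_j$. So Lemmas (14) and (15) apply with $a=a_j/2$ and $a'=a_{j+1}+1$. A composition is evaluated to within $2^{-b}$ by evaluating each factor once to within $2^{-b}/K$.

On the core, Proposition (13) and the choice of $d_j$ give $|x_k^*-\hat x_k|\le2^{-2a_{j+1}}$. The values passed on are thus within $2^{-a_{j+1}}$ of $\hat x$. They include all the nodes of the next stage, because $\ell_j$ divides $\ell_{j+1}$. Finally, the errors in Step 4 are at most $\Lambda^{\ell_{J-1}}2^{-a_*}\le2^{-a_*/2}\le2^{-D}$.

*Work.* Stage $j$ makes at most $N/(\theta_jd_j)$ cuts, so its windows have total length at most $(1+2/\theta_j)N$. Since $\theta_j\ge2$, the number of shots it uses is at most
$$\Bigl(1+\frac2{\theta_j}\Bigr)\Bigl(\frac{\ln\theta_j}{\ln\rho}+O(1)\Bigr)=\frac{\ln\theta_j}{\ln\rho}+O(1).$$
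Now $\prod_j\theta_j=a_*/a_0=O(D)$ and $J=O(\ln\ln D)$, which gives the number of shots. In each stage at most two windows contain a given true end, and each evaluates the boundary map $O(\ln\theta_j)$ times.

*Storage.* A window of stage $j$ has $O(\theta_jd_j/\ell_j)=O(\theta_j^2)$ nodes, each of which takes $O(a_{j+1})$ bits. Since $\theta_j\le2^{m_j/4+1}$, the stage uses
$$O(\theta_j^3a_j)=O(2^{-m_j/4}a_*)$$
bits. The $m_j$ are distinct positive integers, so the sum over all stages is $O(a_*)=O(D)$.

The window lengths, which are $O(\theta_j^2a_j)$, also sum to $O(D)$. All active positions can therefore be recorded by one counter of $O(\log N)$ bits and $O(J)$ offsets of $O(\log D)$ bits each. ∎

## 3. Lower Bounds on Storage.

We count storage as in [11]. A *method with $M$ bits* is a deterministic machine with at most $2^M$ states, which may depend on $N$ and $D$. At each step the state determines an evaluation request. The state and the answer then determine the next state and a list, possibly empty, of printed pairs $(k,\tilde x_k)$. Every index must be printed, in any order, and every printed value must be *correct*, that is, within $2^{-D}$ of the solution.

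The method *uses $R$ sweeps* if the sequence of indices of the maps it evaluates is always a concatenation of at most $R$ monotone sequences. A sweep may run in either direction and may evaluate a map any number of times in succession. Single and multiple shooting, with any rule for updating the matrices, use a bounded number of sweeps per iteration.

Take $n=2$ and $x_k=(u_k,v_k)$, and consider the problems

$$u_{k+1}=2u_k-\alpha_k,\qquad v_{k+1}=\tfrac12(v_k+\beta_k),\qquad v_0=0,\qquad u_N=0, \tag{17}$$

with $\alpha_k,\beta_k\in[0,1]$. They satisfy Assumptions (4) with $x^0=0$, $L=2$, $\kappa=3$ and $r=4$. Evaluations are answered by a fixed rounding of the exact value.

**18. Theorem:** Let $N\ge2$ and $D\ge3$, and suppose that a method with $M$ bits solves all the problems (17).

(a) $M\ge\max\{D-3,\log_2N\}$.

(b) If the method uses $R$ sweeps, then $M+D\ge c\min\{N,D^2\}/R$, where $c>0$ is an absolute constant.

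Proof: Let the $\alpha_k,\beta_k$ be independent and uniformly distributed. Note that $u_k=\sum_{i=k}^{N-1}2^{k-i-1}\alpha_i$.

(a) Every $\phi_k$ must be requested from some state, so $2^M\ge N$. For a fixed state, the first value printed for index 0 in the ensuing step depends on only one pair $(\alpha_k,\beta_k)$. Since $u_0=\alpha_0/2+\alpha_1/4+\cdots$, this value is correct with probability at most $2^{3-D}$. Summing over the states gives $2^{M+3-D}\ge1$.

(b) Suppose that the inequality fails for a small $c$. Then $R<cD$ and $D<cN/R$. In particular, $D$ is large.

On every input, some sweep prints at least $N/R$ distinct indices. Following an idea of Borodin and Cook [4], we guess how that sweep begins. There are a state and a direction for which the following event $S$ has probability at least $2^{-M-1}$: started from this state, the machine prints $N/R$ or more distinct indices before it prints an incorrect value or violates this direction.

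Reversing the indices exchanges the roles of $u$ and $v$, so we may assume that the direction is increasing. Fix the $\beta_k$ so that $S$ still has probability at least $2^{-M-1}$. By *the run* we mean the run from the chosen state, stopped just before the direction is violated.

Put $B=\lfloor D/3\rfloor$ and $m=\lceil(M+B)/(D-2)\rceil$. Then
$$m\le2(M+D)/D<2cD/R\le B/(4R).$$
Let $I_t=\{tB,\dots,(t+1)B-1\}$ for those $t\ge0$ with $(t+3)B\le N$. These blocks cover all but at most $3B\le N/(4R)$ indices. We attach two events to each block.

The event $E_t$ is that the run prints an index of $I_t$ before requesting any map with index $\ge(t+2)B$, and that the first value $\tilde u_k$ so printed satisfies

$$\Bigl|\tilde u_k-\sum_{i=k}^{(t+3)B-1}2^{k-i-1}\alpha_i\Bigr|\le2^{k-(t+3)B+1}. \tag{19}$$

A correct value satisfies (19), because $3B\le D$. The $\alpha_i$ with $i<(t+2)B$ determine $k$, $\tilde u_k$ and all the events $E_{t'}$ with $t'<t$. Once all the other variables are fixed, (19) confines $\alpha_{(t+2)B}$ to an interval of length $2^{3-B}$. Hence any $j$ specified events $E_t$ occur together with probability at most $2^{(3-B)j}$.

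The event $E'_t$ is that there exists a state from which the machine, while requesting only maps with indices $\ge(t+2)B$, prints $m$ distinct indices of $I_t$, and the first values printed for the first $m$ such indices are correct. The $\alpha_i$ with $i\ge(t+1)B$ determine these printed values for every state, and they determine all the events $E'_{t'}$ with $t'>t$. Reveal the $\alpha_k$ with $k\in I_t$ in decreasing order. Since $u_k=(u_{k+1}+\alpha_k)/2$, each printed value is correct with conditional probability at most $2^{2-D}$. So $E'_t$ has conditional probability at most $2^{M+m(2-D)}\le2^{-B}$, and any $j$ specified events $E'_t$ occur together with probability at most $2^{-Bj}$.

Suppose now that $S$ occurs. A block for which neither event occurs accounts for fewer than $m$ of the indices counted in $S$. All such blocks together account for at most $N/(4R)$. Hence at least $N/(2RB)$ blocks have one of the two events, and at least $j=\lceil N/(4RB)\rceil$ have events of the same kind. There are at most $N/B$ blocks, and so at most $(4eR)^j$ ways to choose $j$ of them. Since $R<D$ and $D$ is large,
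$$2^{-M-1}\le2\,(32eR\,2^{-B})^j\le2^{1-Bj/2}\le2^{1-N/(8R)}.$$
Thus $M+2\ge N/(8R)$, which contradicts our supposition. ∎

Part (a) shows that the storage in Theorem (16) has the least possible order in $D$ and $N$. Part (b) shows that, for $N=D^2$, a method with storage of this order needs $\Omega(D)$ sweeps. No iteration which performs $O(\log D)$ sweeps one after another can therefore attain (2).

## 4. Applications.

Consider the problem

$$\dot x=h(x,t),\quad t\in[0,N],\qquad g_0(x(0))=0,\qquad g_f(x(N))=0. \tag{20}$$

Suppose that $h$ and $h_x$ are continuous, and that $h_x$, $g_0'$ and $g_f'$ are bounded and Lipschitz in $x$, uniformly in $t$. Let $\phi_k$ be the flow from time $k$ to time $k+1$. Gronwall's inequality gives (4(i)) with $L$ independent of $N$.

Let $\hat x$ be a solution with $\|F'(\hat x)^{-1}\|\le\kappa/2$ and $\|\hat x\|\le L-1$. Take $r=1/(6L\kappa^2)$, and let $x^0$ be any guess within $r/(4L)$ of $\hat x$. Then (4(ii)) holds. The region in (4(iii)) lies within $1/(L\kappa)$ of $\hat x$, so (4(iii)) holds as well. Hence (2) holds from a neighborhood of $\hat x$ whose radius does not depend on $N$.

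For the following class, no closeness of the guess is needed:

$$\ddot y=f(y,t),\qquad y(0)=y_a,\qquad y(N)=y_b,\qquad y(t)\in\mathbb R^p. \tag{21}$$

**22. Proposition:** Suppose that $f$ and $f_y$ are continuous, that $f(0,t)$ and $f_y$ are bounded, and that $f_y$ is Lipschitz in $y$, uniformly in $t$. Suppose also that $\langle v,f_y(y,t)v\rangle\ge\lambda|v|^2$ for some $\lambda>0$ and all $v,y,t$. Then Assumptions (4) hold for (21), with $x=(y,\dot y)$, for every bounded guess and with constants independent of $N$.

Proof: Only (4(iii)) needs proof. Let $x$ be arbitrary and let $\|F'(x)\xi\|\le1$. On $[k,k+1)$, let $v$ solve the variational equation $\ddot v=A(t)v$ along the arc which starts at $x_k$, with $(v,\dot v)(k)=\xi_k$. The jumps of $(v,\dot v)$ and the two end values of $v$ have norm at most 2.

Subtract a piecewise cubic which has the same jumps and end values, and which is bounded together with its first two derivatives. This leaves a $C^1$ function $z$ which vanishes at both ends and satisfies $\ddot z=Az+b$ piecewise, where $|b|\le C$ and $C$ is independent of $x$ and $N$. Now
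$$\tfrac12\tfrac{d^2}{dt^2}|z|^2\ge\lambda|z|^2-C|z|,$$
so $|z|^2$ is strictly convex wherever $|z|>C/\lambda$, and it cannot have a maximum there. Thus $z$ is uniformly bounded. So are $\ddot z$ and $\dot z$, and hence so is $\xi$. Since $F'(x)$ is square, this proves (4(iii)). ∎

## Conclusion

For well conditioned problems, the transfer of boundary conditions can be combined with a secant method without loss of order and with storage of the least possible order. When $p$ is small compared with $n$, the transfer also raises the order above $\tau_n$. For example, $n=100$ and $p=2$ give $\rho=\sigma_2\approx1.26$, whereas $\tau_{100}\approx1.03$.

The results are asymptotic. The constants have not been optimized, and the algorithm has not been tested numerically. Unlike the method of [16], it requires the bounds $L$, $\kappa$ and $r$ in advance.

We also do not claim that $\rho$ is the best possible order. For fixed $N$, shooting on the $p$ free initial values allows the secant order $\tau_p$. Although $\ln\sigma_p/\ln\tau_p\to1$ as $p\to\infty$, we do not know whether $\tau_p$ itself can be attained uniformly in $N$.
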